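\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Optimal Multilevel Speedup in Diffusion Models:\\
A Fourth-Root Law in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $\epsilon$-approximating the drift of an SDE takes
$\epsilon^{-\gamma}$ compute, with $\gamma>2$. Jacot's Multilevel
Euler-Maruyama (ML-EM) method then solves the SDE for the price of one
accurate drift evaluation, up to a factor exponential in the Lipschitz
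constant $L$. We determine how far such multilevel speedups can go in high
dimension. For diffusion models with arbitrary data on $[-1,1]^{d}$, the
optimal expected compute for sampling within total variation $\epsilon$ is
$d^{1/4}\epsilon^{1-\gamma}$ up to logarithms, when network errors are measured
in $L^{p}$ for any finite $p\geq\frac{2\gamma}{\gamma-2}$. At a fixed small
error, no algorithm can therefore sample for the price of a bounded number of
evaluations. On the other hand, a range of networks improves quadratically on
the $\sqrt{d}$ evaluations that a single network requires. For general SDEs
under the assumptions of ML-EM (uniform accuracy and Lipschitz drift), we show
that the optimal compute is $\sqrt{L}\,\epsilon^{1-\gamma}$ up to logarithms.
\end{abstract}

\section{Introduction}

A diffusion model \cite{ho} generates a sample by simulating an SDE whose drift
is given by a neural network, and its cost is usually measured by the number of
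network evaluations. For general $d$-dimensional data this number is now well
understood. Up to logarithms, $d$ evaluations are enough \cite{benton}, even at
high accuracy \cite{fors}. Xun and Price \cite{xun} proved that
$\tilde{\Omega}(\sqrt{d})$ are necessary, for networks of inverse-polynomial
accuracy in any fixed $L^{p}$ norm. Chen et al.\ \cite{settling} and Wang and
Zhang \cite{wang} recently matched this bound with
$\tilde{O}(\sqrt{d})$ evaluations of a sufficiently accurate network.

These results concern a single network. Jacot \cite{jacot} proposed to combine
networks of many sizes, where accuracy $\epsilon$ costs $\epsilon^{-\gamma}$
per evaluation, in the manner of Multilevel Monte Carlo \cite{giles}. In the
Harder than Monte Carlo (HTMC) regime $\gamma>2$, his ML-EM method reaches a
root mean square error $\epsilon$ on a unit time interval with compute of order
$L^{3-\gamma}e^{\gamma L}\epsilon^{-\gamma}$. As a function of $\epsilon$, this
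is the cost of calling the largest network once. However, the Lipschitz
constant $L$ of a denoiser can be as large as $d$, and \cite{jacot} can only
express the hope that the exponential factor is absent for diffusion models. If
the dependence on $L$ disappeared altogether, then so would the dimension.

We show that the exponential factor can be avoided when the goal is to sample,
but that a polynomial factor must remain, and we identify it. In units of one
evaluation of an $\epsilon$-accurate network, the optimal expected price of a
sample with total variation error $\epsilon$ is, up to logarithms:
\begin{itemize}
\item $\epsilon\,d^{1/4}$ for diffusion models with arbitrary data on
$[-1,1]^{d}$, when accuracy is measured in $L^{p}$ with
$\frac{2\gamma}{\gamma-2}\leq p<\infty$ (Theorems \ref{thm:upper} and
\ref{thm:diffusion});
\item $\epsilon\sqrt{L}$ for general SDEs under the assumptions of
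\cite{jacot}, in the worst case over the dimension (Theorems \ref{thm:upper}
and \ref{thm:lipschitz}).
\end{itemize}
The lower bounds hold for all adaptive randomized algorithms and contain no
logarithms. The one for diffusion models also holds for the mean square error
used in \cite{jacot}.

\subsection{Dimension Scaling Analysis}

The exponents can be guessed from the following heuristic, which is not used in
the proofs.

\textbf{Number of decisions:} A small displacement can be repaired afterwards
only until the dynamics amplify it, which takes time $1/L$. The trajectory thus
behaves like a sequence of $L$ irreversible decisions. The Jacobian of a
denoiser can have norm $d$, but its root mean square along the trajectory is at
most $\sqrt{d}$. For diffusion models the effective value of $L$ is therefore
$\sqrt{d}$.

\textbf{Evaluations per decision:} The largest network corrects the drift by
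about $\epsilon$. Over a time $1/L$, this shifts the Gaussian increment by
$\epsilon/\sqrt{L}$ standard deviations, so it changes the decision with
probability $\epsilon/\sqrt{L}$. The $L$ shifts add in quadrature to an error
$\epsilon$, so they cannot be ignored. The $L$ probabilities add linearly, to
$\epsilon\sqrt{L}$ evaluations. With $L=\sqrt{d}$ this gives
$\epsilon\,d^{1/4}$.

\section{Setup}

We want to sample the endpoint $x_{1}$ of an SDE in $\R^{d}$,
\begin{equation}
dx_{t}=f_{t}(x_{t})dt+dW_{t},\qquad t\in[0,1].\label{eq:sde}
\end{equation}
Other horizons and constant noise levels reduce to this case by scaling. The
starting point $x_{0}$ may be random and is given to the sampler; in the lower
bounds $x_{0}=0$. We write $|\cdot|$ for the Euclidean norm. The drift is Borel
and satisfies $|f_{t}(x)|\leq R$ for some $R\geq1$. It is Lipschitz in $x$
uniformly in $t$, with a constant that may be arbitrarily large. Errors are
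measured along the true process,
\[
\|g\|_{p}=\Big(\int_{0}^{1}\E|g_{t}(x_{t})|^{p}dt\Big)^{1/p},
\qquad\|g\|_{\infty}=\sup_{t,x}|g_{t}(x)|.
\]

\begin{assumption}[Scaling law in $L^{p}$]
\label{assu:scaling}For each $k\in\mathbb{Z}$ there is a Borel estimator
$f^{k}$ with $\|f^{k}-f\|_{p}\leq2^{-k}$. One evaluation of $f^{k}$ costs
$2^{\gamma k}$.
\end{assumption}

For $p=\infty$ this is the scaling law of \cite{jacot}, with the unit of
compute chosen so that the prefactor is one. Boundedness of $f$ is implicit
there, since the coarsest estimator is zero. A finite $p$ is a weaker
requirement, closer to what training controls.

A \emph{sampler} is a randomized algorithm that knows the numerical parameters
of the problem, adaptively requests values $f_{t}^{k}(x)$, and almost surely
stops with an output in $\R^{d}$. It has no other access to $f$. As in
\cite{jacot}, we count only the cost of the evaluations, in expectation.

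\begin{assumption}[Lipschitz on average]
\label{assu:lipschitz}For some $L\geq1$, the local Lipschitz constant
\[
\ell_{t}(x)=\sup_{0<|z|\leq1/L}\frac{|f_{t}(x+z)-f_{t}(x)|}{|z|}
\]
satisfies $\Prob\big(\int_{0}^{1}\ell_{t}(x_{t})^{2}dt>jL^{2}\big)\leq e^{-j}$
for all integers $j\geq1$.
\end{assumption}

\begin{example}[Lipschitz drift]
If every $f_{t}$ is $L$-Lipschitz, as in \cite{jacot}, then these probabilities
are zero. We need no regularity of the estimators.
\end{example}

\begin{example}[Diffusion model]
\label{exa:diffusion}Let $X\sim\mu$ with $|X|\leq R$, and let
$x_{t}=tX+W'_{t}$ for an independent Brownian motion $W'$. This process solves
(\ref{eq:sde}) in its own filtration, with the denoiser
\[
f_{t}(x)=\E[X\mid x_{t}=x]
\]
as drift \cite{elalaoui}. It is the reverse diffusion parametrized by the
signal-to-noise ratio, and $x_{1}\sim\mu*\N(0,I)$ is the early-stopped sample.
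Stopping at noise level $\sigma$ amounts to replacing $R$ by $R/\sigma$. In
Appendix \ref{sec:ddpm} we check that Assumption \ref{assu:lipschitz} holds
with $L=4R$ for \emph{every} such $\mu$. For data on $[-1,1]^{d}$ this gives
$L=4\sqrt{d}$.
\end{example}

\section{Multilevel Sampling by Reflection}
\label{sec:method}

Fix $\epsilon\in(0,1)$ and suppose that
$\frac{1}{p}+\frac{1}{\gamma}\leq\frac{1}{2}$. Equivalently,
$r=\frac{p}{p-2}$ lies in $[1,\frac{\gamma}{2}]$, where $r=1$ if $p=\infty$.
For a large constant $C_{0}$ depending only on $\gamma$, set
\[
\Lambda=\Big\lceil C_{0}\log\frac{2RL}{\epsilon}\Big\rceil,\qquad
\alpha=\frac{\epsilon}{\Lambda^{2}},\qquad
\beta=\frac{\epsilon}{\Lambda^{3}\sqrt{L}},\qquad\lambda=2\Lambda\beta.
\]

\textbf{Levels:} We use the $K$ levels from
$k_{min}=1-\lceil\log_{2}R\rceil$ to $k_{max}=\lceil\log_{2}(1/\alpha)\rceil$.
We take $f^{k_{min}-1}=0$, which has the required accuracy, so that
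$\|f^{k}-f^{k-1}\|_{p}\leq3\cdot2^{-k}$ at every level. Let $g_{t}^{k}(x)$ be
the projection of $f_{t}^{k}(x)-f_{t}^{k-1}(x)$ onto the centered ball of
radius
\[
G_{k}=\alpha\big(3\cdot2^{-k}/\alpha\big)^{r}\geq\alpha.
\]

\textbf{One grid and one noise per level:} Level $k$ cuts time into
$n_{k}=\lceil(G_{k}/\beta)^{2}\rceil$ windows
$I_{k,i}=[i\eta_{k},(i+1)\eta_{k})$, where $\eta_{k}=1/n_{k}$. Draw uniform
times $\tau_{k,i}\in I_{k,i}$ and Brownian motions $W^{k}$, all independent.
The \emph{ideal process} is $y_{t}=x_{0}+\sum_{k}y_{t}^{k}$, where
$y_{0}^{k}=0$ and
\begin{equation}
dy_{t}^{k}=a_{k,i}\,dt+K^{-1/2}dW_{t}^{k}\ \text{ on }I_{k,i},\qquad
a_{k,0}=0,\qquad a_{k,i+1}=g_{\tau_{k,i}}^{k}(y_{\tau_{k,i}}).\label{eq:ideal}
\end{equation}
Each correction is thus measured in one window and applied in the next.

\textbf{Skipping evaluations:} The increment of $y^{k}$ over $I_{k,i}$ is
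$\sqrt{\eta_{k}/K}\,\xi$, where $\xi\sim\N(b,I)$ and
$b=\sqrt{K\eta_{k}}\,a_{k,i}$. Given this increment, the path inside the window
is a scaled Brownian bridge that does not depend on $a_{k,i}$. The networks are
therefore needed only to draw $\xi$. Our sampler treats the windows of all
levels in the order of their left endpoints, and draws $\xi$ as follows.
\begin{enumerate}
\item Draw $\xi\sim\N(0,I)$ and $B\sim\mathrm{Bernoulli}(\lambda)$. If $B=0$,
keep $\xi$ and evaluate nothing.
\item If $B=1$, compute $b$ and
$\rho=\big(1-e^{b\cdot\xi-|b|^{2}/2}\big)_{+}$. With probability
$\min\{1,\rho/\lambda\}$, replace $\xi$ by its reflection
$\xi+\big(1-2\,b\cdot\xi/|b|^{2}\big)b$.
\end{enumerate}
The point $y_{\tau_{k,i-1}}$ needed in step 2 depends only on windows that
started earlier, so it is available. The output is the resulting position at
time $1$.

\begin{thm}
\label{thm:upper}Under Assumptions \ref{assu:scaling} and
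\ref{assu:lipschitz} with $\frac{1}{p}+\frac{1}{\gamma}\leq\frac{1}{2}$, the
law of the output is within total variation $\epsilon$ of the law of $x_{1}$,
and the expected compute is at most
\[
C_{\gamma}\,\sqrt{L}\;\epsilon^{1-\gamma}\,
\log^{2\gamma+1}\frac{2RL}{\epsilon}.
\]
In particular, it is $\tilde{O}(d^{1/4}\epsilon^{1-\gamma})$ for every
diffusion model with data on $[-1,1]^{d}$.
\end{thm}

\textbf{Comparison with the $\sqrt{d}$ barrier:} The total number of
evaluations exceeds $\sqrt{d}$, as it must by \cite{xun}, but nearly all of
them go to small networks. The largest network is called
$O_{\gamma}(\epsilon\,d^{1/4})$ times on average. When this number is much
smaller than one, most samples never use it.

\textbf{No exponential constant:} Theorem \ref{thm:upper} controls the law of
the output, whereas ML-EM controls the distance to a trajectory with prescribed
noise. Our criterion lets the noise absorb numerical errors before they grow.
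Lemma \ref{lem:stability} shows that this works for adapted perturbations whose
H\"older-$\frac{1}{2}$ seminorm is below $\epsilon/\sqrt{L}$, up to logarithms.

\textbf{The moment condition:} The condition reads
$p\geq\frac{2\gamma}{\gamma-2}$. With $p=\infty$ it covers the whole HTMC
regime. For the value $\gamma=2.5$ estimated in \cite{jacot}, it asks for
$p\geq10$.

\textbf{Batching:} The variables $B$ and $\tau_{k,i}$ do not depend on the
state. Like the Bernoulli variables of ML-EM, they can be shared across a batch
without changing the law of any one sample.

\textbf{Origin of the ingredients:} Evaluating differences of networks at
random is the idea of \cite{jacot}, and random evaluation times are familiar
from randomized midpoint methods \cite{shen,poisson}. The reflection is the
maximal coupling of \cite{bourabee}. It was used for speculative diffusion
sampling in \cite{speculative}, where the large network checks every step; we
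thin these checks in the sense of \cite{lewis}. Turning displacements into
drift through an auxiliary process is the principle behind shifted composition
\cite{shifted,sublinear}. The bound on the integrated posterior covariance is
standard \cite{elalaoui,benton}, and it is also the source of the $\sqrt{d}$ in
\cite{settling,wang}.

\section{Lower Bounds}

Say that a sampler is \emph{weakly $\epsilon$-accurate} if its output $Y$
satisfies $|\E\Psi(Y)-\E\Psi(x_{1})|\leq2\epsilon$ for every $1$-Lipschitz
$\Psi:\R^{d}\to[-1,1]$. This follows from a total variation error of at most
$\epsilon$. It also follows from $\E|Y-x_{1}|^{2}\leq\epsilon^{2}$ under any
coupling.

\begin{thm}[Diffusion models]
\label{thm:diffusion}Let $\gamma>2$, $2\leq p<\infty$, $d\geq100$ and
$0<\epsilon\leq\frac{1}{48}$. There is a finite family of data distributions on
$[-1,1]^{d}$, with estimators of their denoisers satisfying Assumption
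\ref{assu:scaling}, such that any sampler that is weakly $\epsilon$-accurate on
all of them has expected compute at least
\[
c_{p,\gamma}\,d^{1/4}\,\epsilon^{1-\gamma}
\]
on one of them, where $c_{p,\gamma}>0$.
\end{thm}

\textbf{The construction:} The data consists of about $\sqrt{d}$ independent
blocks of dimension about $\sqrt{d}$. Each block is a word from a codebook, and
a hidden sign slightly favors one half of the words. A sampler has to read
about $\epsilon\,d^{1/4}$ of these signs. The difficulty is that one evaluation
returns a vector in $\R^{d}$, which could reveal all of them. We prevent this
by doubling the size of the codebook from one block to the next. The blocks are
then decoded at different times, and at a typical point only a few signs have a
noticeable effect on the denoiser.

Random codebooks were introduced for score lower bounds in \cite{xun}, and
mixtures of codebooks of many sizes appear in \cite{wang,settling}. There the
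codebooks are hidden from the sampler. That does not serve our purpose, because
a hidden codeword has a large effect on the denoiser, which cheap networks can
see. Our codebooks are public and form a product. Only a faint reweighting is
hidden.

\textbf{The role of $\gamma>2$:} We show that the effects of the signs form a
sequence bounded in $\ell^{q}$ for every $q>1$. Keeping the $J$ largest then
leaves a relative error $J^{\frac{1}{2}-\frac{1}{q}}$. Taking
$\frac{1}{q}=\frac{1}{2}+\frac{1}{\gamma}$ makes the cost of an estimator
proportional to the number of signs it reveals, so that larger networks offer
no discount. This choice has $q>1$ exactly in the HTMC regime.

For general drifts we obtain a matching bound with uniform accuracy, under both
assumptions of \cite{jacot}.

\begin{thm}[Lipschitz drifts]
\label{thm:lipschitz}There is an absolute constant $\epsilon_{0}>0$ with the
following property. Let $\gamma>0$, $L\geq1$, $d=\lfloor L\rfloor$ and
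$0<\epsilon\leq\epsilon_{0}$. There is a finite family of $L$-Lipschitz drifts
bounded by $2L$, with $L$-Lipschitz estimators satisfying Assumption
\ref{assu:scaling} for $p=\infty$, such that any sampler with total variation
error at most $\epsilon$ on all of them has expected compute at least
$c_{\gamma}\sqrt{L}\,\epsilon^{1-\gamma}$ on one of them, where
$c_{\gamma}>0$.
\end{thm}

\section{Conclusion}

In the HTMC regime, and with enough moments on the network errors, the
worst-case price of a diffusion sample is $\epsilon\,d^{1/4}$ accurate
evaluations up to logarithms. Under the original assumptions of ML-EM, the
price for a general SDE is $\epsilon\sqrt{L}$. These statements concern one
sample and black-box access to the networks, and we have not tried to make the
constants or logarithms practical.

Two boundary cases are not settled. For true denoisers with $p=\infty$ we prove
only the upper bound, since the drifts of Theorem \ref{thm:lipschitz} are not
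denoisers. For $2\leq p<\frac{2\gamma}{\gamma-2}$ we prove only the lower
bound, and the single-network results of \cite{settling,wang} suggest that the
answer at $p=2$ is larger.

\begin{thebibliography}{99}
\bibitem{shifted}J.~M. Altschuler and S.~Chewi. Shifted composition III: Local
error framework for KL divergence. arXiv:2412.17997.
\bibitem{benton}J.~Benton, V.~De Bortoli, A.~Doucet, and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic
localization. \emph{ICLR}, 2024.
\bibitem{bourabee}N.~Bou-Rabee, A.~Eberle, and R.~Zimmer. Coupling and
convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.}, 30, 2020.
\bibitem{settling}F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang, and M.~S. Zhang.
Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
\bibitem{fors}F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy
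sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
\bibitem{speculative}V.~De Bortoli, A.~Galashov, A.~Gretton, and A.~Doucet.
Accelerated diffusion models via speculative sampling. arXiv:2501.05370.
\bibitem{elalaoui}A.~El Alaoui and A.~Montanari. An information-theoretic view
of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 68, 2022.
\bibitem{giles}M.~B. Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.}, 56, 2008.
\bibitem{ho}J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic
models. \emph{NeurIPS}, 2020.
\bibitem{jacot}A.~Jacot. Polynomial speedup in diffusion models with the
Multilevel Euler-Maruyama method. arXiv:2603.24594.
\bibitem{poisson}S.~Kandasamy and D.~Nagaraj. The Poisson midpoint method for
Langevin dynamics: Provably efficient discretization for diffusion models.
arXiv:2405.17068.
\bibitem{lewis}P.~A.~W. Lewis and G.~S. Shedler. Simulation of nonhomogeneous
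Poisson processes by thinning. \emph{Naval Res. Logist. Quart.}, 26, 1979.
\bibitem{pinelis}I.~Pinelis. Optimum bounds for the distributions of
martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{shen}R.~Shen and Y.~T. Lee. The randomized midpoint method for
log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{wang}S.~Wang and X.~Zhang. Score accuracy and the query complexity of
diffusion sampling. arXiv:2612.27482.
\bibitem{xun}Z.~Xun and E.~Price. Query lower bounds for diffusion sampling.
arXiv:2604.10857.
\bibitem{sublinear}M.~S. Zhang, S.~Huan, J.~Huang, N.~M. Boffi, S.~Chen, and
S.~Chewi. Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844.
\end{thebibliography}

\appendix

\section{Diffusion Models are Lipschitz on Average}
\label{sec:ddpm}

\begin{lem}
\label{lem:denoiser}The denoiser of Example \ref{exa:diffusion} satisfies
Assumption \ref{assu:lipschitz} with $L=4R$.
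\end{lem}

\begin{proof}
The posterior of $X$ given $x_{t}=x$ is
$\mu_{t,x}(dX)\propto e^{x\cdot X-t|X|^{2}/2}\mu(dX)$. The Jacobian of $f_{t}$
is its covariance $\Sigma_{t}(x)$, so $f_{t}$ is $R^{2}$-Lipschitz. For
$|z|\leq1/L$ we have $d\mu_{t,x+z}/d\mu_{t,x}\leq e^{2R|z|}\leq e^{1/2}$. Since
a variance is the smallest second moment about a point, this gives
$\Sigma_{t}(x+z)\preceq e^{1/2}\Sigma_{t}(x)$. Hence
$\ell_{t}(x)^{2}\leq e\|\Sigma_{t}(x)\|_{F}^{2}$.

The process $f_{t}(x_{t})=\E[X\mid x_{s},s\leq t]$ is a martingale bounded by
$R$. By It\^o's formula its differential is $\Sigma_{t}(x_{t})dW_{t}$. Thus
$A_{t}=\int_{0}^{t}\|\Sigma_{s}(x_{s})\|_{F}^{2}ds$ satisfies
$\E[A_{1}-A_{\tau}\mid\mathcal{F}_{\tau}]\leq R^{2}$ for every stopping time
$\tau\leq1$. Applying Markov's inequality at the successive times when $A$
reaches a multiple of $eR^{2}$, we get $\Prob(A_{1}\geq jeR^{2})\leq e^{-j}$.
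The claim follows because $e^{2}<16$.
\end{proof}

\textbf{Errors measured on the score:} In the variance-preserving
parametrization used in \cite{jacot}, Tweedie's formula shows that a denoiser
error $\delta$ at time $t$ is a score error $\sqrt{t(1+t)}\,\delta$. Uniform
accuracy of that score thus gives only $\sqrt{t}\,|f_{t}^{k}-f_{t}|\leq2^{-k}$.
This weaker guarantee changes the bound of Theorem \ref{thm:upper} by
logarithms only. Indeed, for $t_{0}\leq\frac{1}{2}$ the process
$u\mapsto x_{t_{0}(1+u)}/\sqrt{t_{0}}$ solves (\ref{eq:sde}), with the denoiser
of $\sqrt{t_{0}}X$ at time $1+u$ as drift. The rescaled estimators satisfy
Assumption \ref{assu:scaling}, and the proof of Lemma \ref{lem:denoiser} is
unchanged. Start from $\N(0,t_{0}I)$ at the largest dyadic
$t_{0}\leq\epsilon^{2}/R^{2}$, which costs at most $\epsilon/2$ in total
variation by Pinsker's inequality. Then run the sampler on each of the
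$O(\log(2R/\epsilon))$ dyadic intervals up to time $1$. The errors add, and the
expected compute of a run does not depend on its starting point.

\section{Proofs}

\subsection{Upper Bound}

We first show that the law of the SDE is stable under small adapted
perturbations. The second conclusion of the lemma will transfer error bounds
from the true process to the perturbed one.

\begin{lem}
\label{lem:stability}Let Assumption \ref{assu:lipschitz} hold, let
$\Lambda\geq1$ be an integer, and let $\omega,H>0$ satisfy
$480\Lambda^{2}L\omega^{2}\leq1$ and $H^{2}2^{-\Lambda}\leq\omega^{2}$. Suppose
that
\[
dy_{t}=\big(f_{t}(y_{t})+u_{t}+v_{t}\big)dt+dW_{t},\qquad y_{0}=x_{0},
\]
with $u,v$ progressively measurable. Put $U_{t}=\int_{0}^{t}u_{s}ds$ and
suppose that almost surely
\[
|u_{t}|\leq H,\qquad|U_{t}-U_{s}|\leq\omega\sqrt{t-s}\ \text{ for all }s<t,
\qquad\int_{0}^{1}|v_{t}|^{2}dt\leq\frac{1}{48\Lambda}.
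\]
Then for every $T\in(0,1]$ and every Borel $F:\R^{d}\to[0,1]$,
\begin{align}
\TV(y_{T},x_{T}) & \leq3\omega\sqrt{\Lambda L}
+\Big(\E\int_{0}^{1}|v_{t}|^{2}dt\Big)^{1/2}+e^{-\Lambda},\label{eq:tv}\\
\E F(y_{T}) & \leq3\,\E F(x_{T})+4e^{-\Lambda}.\label{eq:dom}
\end{align}
\end{lem}

\begin{proof}
We replace $U$ by a delayed version that has small energy and catches up at
time $T$. Let $t_{0}=0$ and $t_{j}=t_{j-1}+\Delta_{j}$, where
$\Delta_{j}=\min\{1/L,(T-t_{j-1})/2\}$. Then $t_{j}\uparrow T$ and
$\Delta_{j+1}\geq\Delta_{j}/2$. At most $L$ of the gaps equal $1/L$, and the
$i$-th of the remaining gaps is at most $2^{-i}$.

Let $\bar{U}=0$ on $[0,t_{1}]$, let $\bar{U}_{t_{j+1}}=U_{t_{j}}$, and
interpolate linearly. On $[t_{j},t_{j+1}]$ the value of $\bar{U}$ is a convex
combination of $U_{t_{j-1}}$ and $U_{t_{j}}$. Hence $\bar{U}$ is adapted, it
extends continuously by $\bar{U}_{T}=U_{T}$, and
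\[
|U_{t}-\bar{U}_{t}|\leq\omega\sqrt{2/L}\leq1/L.
\]
Its energy is
\begin{align*}
\int_{0}^{T}|\bar{U}'_{t}|^{2}dt
=\sum_{j\geq1}\frac{|U_{t_{j}}-U_{t_{j-1}}|^{2}}{\Delta_{j+1}}
 & \leq2\sum_{j\geq1}\min\{\omega^{2},H^{2}\Delta_{j}\}\\
 & \leq2\omega^{2}(L+\Lambda)+2H^{2}2^{-\Lambda}\leq6\Lambda L\omega^{2}.
\end{align*}
The process $z=y-U+\bar{U}$ satisfies $z_{T}=y_{T}$ and
\[
dz_{t}=\big(f_{t}(z_{t})+b_{t}\big)dt+dW_{t},\qquad
b_{t}=f_{t}(y_{t})-f_{t}(z_{t})+\bar{U}'_{t}+v_{t},
\]
where $|f_{t}(y_{t})-f_{t}(z_{t})|^{2}\leq2\omega^{2}\ell_{t}(z_{t})^{2}/L$.
Let $\sigma$ be the first time at which $\int_{0}^{t}\ell_{s}(z_{s})^{2}ds$
reaches $2\Lambda L^{2}$, with $\sigma=T$ if this does not happen by time $T$.
Then
\begin{equation}
\int_{0}^{\sigma}|b_{t}|^{2}dt\leq30\Lambda L\omega^{2}
+3\int_{0}^{1}|v_{t}|^{2}dt\leq\frac{1}{8\Lambda}.\label{eq:energy}
\end{equation}

Define $d\tilde{\Prob}=M\,d\Prob$ with
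$M=\exp\big(-\int_{0}^{\sigma}b_{t}\cdot dW_{t}
-\frac{1}{2}\int_{0}^{\sigma}|b_{t}|^{2}dt\big)$. By Girsanov's theorem, under
$\tilde{\Prob}$ the law of $x_{0}$ is unchanged and $z$ solves (\ref{eq:sde})
up to time $\sigma$, driven by a $\tilde{\Prob}$-Brownian motion. By pathwise
uniqueness, $z$ agrees up to $\sigma$ with the solution $\tilde{x}$ of
(\ref{eq:sde}) driven by that Brownian motion. Assumption
\ref{assu:lipschitz}, applied to $\tilde{x}$, gives
\[
\tilde{\Prob}(y_{T}\neq\tilde{x}_{T})\leq\tilde{\Prob}(\sigma<T)
\leq e^{-\Lambda}.
\]
We have $\mathrm{KL}(\Prob\|\tilde{\Prob})
=\frac{1}{2}\E\int_{0}^{\sigma}|b_{t}|^{2}dt$, so Pinsker's inequality and
(\ref{eq:energy}) give (\ref{eq:tv}). By (\ref{eq:energy}) and the exponential
martingale inequality,
\[
\Prob(M<\tfrac{1}{3})\leq
\Prob\Big(\int_{0}^{\sigma}b_{t}\cdot dW_{t}>\tfrac{1}{2}\Big)\leq e^{-\Lambda}.
\]
Therefore $\E F(y_{T})\leq3\tilde{\E}F(y_{T})+e^{-\Lambda}
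\leq3\E F(x_{T})+4e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\omega=6\Lambda^{3/2}\beta$ and $H=R+2\sum_{k}G_{k}$. We have
$K=O(\log(2R\Lambda/\epsilon))$, while $H$, $1/\omega$ and all $n_{k}$ are at
most $(2RL\Lambda/\epsilon)^{O_{\gamma}(1)}$. Taking $C_{0}$ large therefore
ensures that $\Lambda\geq17280$, that $K+1\leq\Lambda$, and that
\begin{equation}
H^{2}2^{-\Lambda}\leq\omega^{2},\qquad
4H^{2}e^{-\Lambda}\leq\frac{\epsilon^{2}}{\Lambda^{2}},\qquad
2e^{-\Lambda}\sum_{k}n_{k}^{2}\leq\frac{\epsilon}{\Lambda}.\label{eq:small}
\end{equation}
Then $480\Lambda^{2}L\omega^{2}=17280\epsilon^{2}/\Lambda\leq1$ and
$\lambda\leq1$. Note also that $G_{k}\sqrt{\eta_{k}}\leq\beta$.

\textbf{Compute:} Since $2r\leq\gamma$ and $3\cdot2^{-k}\geq\alpha$, we have
$G_{k}^{2}\leq3^{\gamma}\alpha^{2-\gamma}2^{-\gamma k}$. The expected number of
evaluations of $g^{k}$ is at most
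$\lambda n_{k}\leq4\Lambda G_{k}^{2}/\beta$. At $k=k_{max}$ this is at most
$4\cdot3^{\gamma}\epsilon\sqrt{L}$. One evaluation of $g^{k}$ costs at most
$2\cdot2^{\gamma k}$, so the expected compute is at most
\[
8\cdot3^{\gamma}K\Lambda\,\alpha^{2-\gamma}/\beta
\leq8\cdot3^{\gamma}\Lambda^{2\gamma+1}\sqrt{L}\,\epsilon^{1-\gamma}.
\]

\textbf{The sampler is close to the ideal process:} Let $\phi$ and $\phi_{b}$
be the densities of $\N(0,I)$ and $\N(b,I)$. The reflection in step 2 exchanges
them. If $\xi$ were reflected with probability $\rho=(1-\phi_{b}/\phi)_{+}$,
the result would have density
$\min\{\phi,\phi_{b}\}+(\phi_{b}-\phi)_{+}=\phi_{b}$. The sampler reflects with
probability $\min\{\lambda,\rho\}$, so its draw is within total variation
$\Prob(\rho>\lambda)$ of $\N(b,I)$.

Now $\rho\leq(|b|^{2}/2-b\cdot\xi)_{+}$ and
$|b|\leq\sqrt{\Lambda}\beta\leq1$. Thus
$\lambda\geq\sqrt{2\Lambda}|b|+|b|^{2}/2$, and
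$\Prob(\rho>\lambda)\leq e^{-\Lambda}$ by the Gaussian tail bound. Coupling the
draws one window at a time, the output equals the ideal $y_{1}$ except with
probability $e^{-\Lambda}\sum_{k}n_{k}\leq\epsilon/\Lambda$.

\textbf{Decomposition of the ideal process:} Let $W=K^{-1/2}\sum_{k}W^{k}$, and
write $a_{t}^{k}=a_{k,i}$ for $t\in I_{k,i}$. Then
\[
dy_{t}=\big(f_{t}(y_{t})+u_{t}+v_{t}(y_{t})\big)dt+dW_{t},\qquad
u_{t}=\sum_{k}\big(a_{t}^{k}-g_{t}^{k}(y_{t})\big),\qquad v=\sum_{k}g^{k}-f.
\]
Both $u$ and $v$ are bounded by $H$. For $p<\infty$, the projection changes
$f^{k}-f^{k-1}$ by at most $(3\cdot2^{-k})^{p}/G_{k}^{p-2}=\alpha^{2}$ in
squared $\|\cdot\|_{2}$ norm. For $p=\infty$ it changes nothing. Telescoping
gives
\begin{equation}
\|v\|_{2}\leq K\alpha+2^{-k_{max}}\leq\epsilon/\Lambda.\label{eq:bias}
\end{equation}

\textbf{H\"older bound:} Fix a level $k$, drop it from the notation, and let
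\[
D_{i}=\eta\,a_{i+1}-\int_{I_{i}}g_{t}(y_{t})dt,\qquad
0\leq i\leq n-2.
\]
Condition on $x_{0}$, on all the Brownian motions, and on the random times of
the other levels. The path $y$ on $[0,(i+1)\eta]$ is then a function of
$\tau_{0},\dots,\tau_{i-1}$, and $\tau_{i}$ is uniform on $I_{i}$. Hence the
$D_{i}$ are martingale differences, with $|D_{i}|\leq2G\eta$.

By \cite[Theorem 3.5]{pinelis}, a sum of $m$ Hilbert space valued martingale
differences of norm at most $c$ has norm at least $x$ with probability at most
$2e^{-x^{2}/(2mc^{2})}$. So, except with probability $2n^{2}e^{-\Lambda}$, for
every $m$ every sum of $m$ consecutive $D_{i}$ has norm at most
$2G\eta\sqrt{2m\Lambda}$. For $t$ in the closure of $I_{i}$,
\[
\int_{0}^{t}\big(a_{s}-g_{s}(y_{s})\big)ds=\sum_{j<i}D_{j}
-\big((i+1)\eta-t\big)a_{i}-\int_{i\eta}^{t}g_{s}(y_{s})ds,
\]
and the last two terms together have norm at most $G\eta$. If $t-s\geq\eta$,
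the increment of this integral between $s$ and $t$ involves at most
$2(t-s)/\eta$ of the $D_{j}$. Its norm is then at most
$4G\sqrt{\eta\Lambda(t-s)}+2G\eta\leq6\beta\sqrt{\Lambda(t-s)}$. If
$t-s<\eta$, its norm is at most $2G(t-s)\leq2\beta\sqrt{t-s}$. Summing over the
levels and using (\ref{eq:small}), we find that $U_{t}=\int_{0}^{t}u_{s}ds$
satisfies
\begin{equation}
|U_{t}-U_{s}|\leq\omega\sqrt{t-s}\quad\text{for all }s<t\label{eq:holder}
\end{equation}
except with probability $\epsilon/\Lambda$.

\textbf{Stopping:} Work in the usual augmentation of the filtration of the
$W^{k}$, with $x_{0}$ and all $\tau_{k,i}$ known at time $0$. Let $\zeta$ be
the infimum of the times $t$ at which (\ref{eq:holder}) fails for some $s<t$ or
$\int_{0}^{t}|v_{s}(y_{s})|^{2}ds\geq\frac{1}{48\Lambda}$, with $\zeta=1$ if
there is no such time. Let $y'$ equal $y$ up to $\zeta$ and solve
(\ref{eq:sde}) afterwards. By continuity, Lemma \ref{lem:stability} applies to
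$y'$, with perturbations $u_{t}1_{t<\zeta}$ and $v_{t}(y_{t})1_{t<\zeta}$.
Apply (\ref{eq:dom}) with $F=|v_{T}|^{2}/H^{2}$ and integrate over $T$. By
(\ref{eq:bias}) and (\ref{eq:small}),
\[
\E\int_{0}^{\zeta}|v_{t}(y_{t})|^{2}dt\leq\int_{0}^{1}\E|v_{T}(y'_{T})|^{2}dT
\leq3\|v\|_{2}^{2}+4H^{2}e^{-\Lambda}\leq\frac{4\epsilon^{2}}{\Lambda^{2}}.
\]
Markov's inequality now gives
$\Prob(y_{1}\neq y'_{1})\leq\Prob(\zeta<1)
\leq(\epsilon+192\epsilon^{2})/\Lambda$. Moreover, (\ref{eq:tv}) gives
$\TV(y'_{1},x_{1})\leq(18+2+1)\epsilon/\Lambda$. Including the coupling of the
sampler with $y$, the total error is at most
$215\epsilon/\Lambda\leq\epsilon$.
\end{proof}

\subsection{Reading Hidden Signs}

Both lower bounds reduce to the following statement about product measures.

\begin{lem}
\label{lem:signs}Let $0<\epsilon\leq\frac{1}{12}$. For $j=1,\dots,n$, let
$\nu_{j,+}$ and $\nu_{j,-}$ be probability measures, and let $\psi_{j}$ be a
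measurable function with values in $[-1,1]$ such that
\begin{equation}
\frac{1}{2}\int\psi_{j}\,d(\nu_{j,+}-\nu_{j,-})
\geq\frac{12\epsilon}{\sqrt{n}}.\label{eq:gap}
\end{equation}
For $s\in\{\pm1\}^{n}$ let $\nu_{s}=\bigotimes_{j}\nu_{j,s_{j}}$. Consider a
randomized procedure that adaptively reads $N$ coordinates of $s$ and outputs
$Y$. Suppose that $|\E\Psi(Y)-\int\Psi\,d\nu_{s}|\leq2\epsilon$ for every $s$
and every $\Psi(y)=F(\psi_{1}(y_{1}),\dots,\psi_{n}(y_{n}))$ with
$F:[-1,1]^{n}\to[-1,1]$ $1$-Lipschitz. Then $\E N\geq\epsilon\sqrt{n}$ when $s$
is uniform.
\end{lem}

\begin{proof}
Multiplying each $\psi_{j}$ by a number in $(0,1]$, we may assume equality in
(\ref{eq:gap}). Let $\theta=n^{-1/2}$ and $A=12\epsilon\leq1$, and define
\[
\Psi_{s}(y)=\mathrm{Im}\prod_{j=1}^{n}
\big(\cos\theta+\mathrm{i}\,s_{j}\psi_{j}(y_{j})\sin\theta\big).
\]
Each factor has modulus at most $1$ and argument in $[-\theta,\theta]$. The
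partial derivatives with respect to the $\psi_{j}$ are at most $\theta$ in
absolute value, so $\Psi_{s}$ is an admissible test function.

If $s$ is uniform and $y\sim\nu_{s}$, the factors are independent, and
\[
\E\Psi_{s}(y)=\mathrm{Im}\,(\cos\theta+\mathrm{i}A\theta\sin\theta)^{n}.
\]
This power has modulus at least $(1-\frac{1}{2n})^{n}\geq\frac{1}{2}$. Since
$\theta\leq\tan\theta\leq\frac{\pi}{2}\theta$, its argument
$n\arctan(A\theta\tan\theta)$ lies in $[\frac{\pi}{4}A,\frac{\pi}{2}A]$. Hence
$\E\Psi_{s}(y)\geq A/4=3\epsilon$, and so $\E\Psi_{s}(Y)\geq\epsilon$.

Now condition on the randomness of the procedure and on the signs it has read.
Then $Y$ is fixed, and the unread signs are independent and uniform. Each of
their factors averages to $\cos\theta\in[0,1]$. The product of the other $N$
factors has imaginary part at most $N\theta$ in absolute value. Thus
$\epsilon\leq\E\Psi_{s}(Y)\leq\theta\,\E N$.
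\end{proof}

\subsection{Lower Bound for Diffusion Models}

The next lemma explains why codebooks of doubling sizes are rarely decoded at
the same time. It needs no assumption on the distribution of the steps beyond
positivity.

\begin{lem}
\label{lem:walk}Let $S_{N}$ be the sum of $N$ i.i.d.\ positive random
variables. For all $A>0$ and $\kappa>0$,
\[
\sum_{j\geq1}\E\min\Big\{\frac{A}{S_{2^{j}}},\frac{S_{2^{j}}}{A}\Big\}^{\kappa}
\leq\frac{10}{1-2^{-\kappa}}.
\]
\end{lem}

\begin{proof}
Fix $u>0$ and let $P_{j}=\Prob(S_{2^{j}}\leq u)$. Splitting a sum into its two
halves gives $P_{j+1}\leq P_{j}^{2}$ and
$\Prob(S_{2^{j}}\leq2u)\leq2P_{j-1}$. Hence
\[
\Prob(u<S_{2^{j}}\leq2u)\leq\min\{1-P_{j},\,2P_{j-1}\}.
\]
Let $J\geq0$ be the first index with $P_{J}\leq\frac{1}{2}$. For $j<J$ we have
$\frac{1}{2}<P_{J-1}\leq P_{j}^{2^{J-1-j}}$, so that
$1-P_{j}\leq\log(1/P_{j})\leq2^{-(J-1-j)}$. For $j>J$ we have
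$P_{j-1}\leq2^{-2^{j-1-J}}$. Therefore
\[
\sum_{j\geq1}\Prob(u<S_{2^{j}}\leq2u)\leq2+1+2=5.
\]
Apply this with $u=2^{i}A$ for each $i\in\mathbb{Z}$. On the corresponding
event, the minimum in the statement is at most $2^{-i}$ if $i\geq0$ and at most
$2^{i+1}$ if $i<0$. Summing the two geometric series gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:diffusion}]
Let $n=\lfloor\sqrt{d}/10\rfloor$ and $m=100n$. We use $n$ blocks of $m$
coordinates, and set the remaining coordinates of the data to zero. Define
$q\in(1,2)$ by $\frac{1}{q}=\frac{1}{2}+\frac{1}{\gamma}$, and let
$a=24\epsilon/\sqrt{n}\leq\frac{1}{2}$.

\textbf{The family:} Block $j$ has $N_{j}=2^{j+5}+1$ words
$X_{j,i}\in\{\pm1\}^{m}$ with labels $\chi_{j,i}\in\{\pm1\}$, where
$0\leq i\leq2^{j+5}$. We draw all words and labels independently and uniformly,
and will fix a good outcome below. Let $\bar{\chi}_{j}$ be the average label in
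block $j$. The measure $\mu_{j,\pm}$ gives index $i$ the probability
\[
\frac{1\pm a\chi_{j,i}}{N_{j}(1\pm a\bar{\chi}_{j})}\leq\frac{3}{N_{j}},
\]
and the data distribution is $\mu_{s}=\bigotimes_{j}\mu_{j,s_{j}}$ for
$s\in\{\pm1\}^{n}$. With words and labels fixed, we write $\E_{s}$ for the
expectation over the process $x_{t}$ under $\mu_{s}$, and $\E_{0}$ for the same
with uniform indices. We write $x_{t,j}$ for block $j$ of $x_{t}$.

All words have the same norm. For uniform indices, the posterior weights in
block $j$ at a point $x\in\R^{m}$ are therefore
$w_{i}\propto e^{x\cdot X_{j,i}}$. Put
\[
\bar{X}_{j}(x)=\sum_{i}w_{i}X_{j,i},\qquad
c_{j}(x)=\sum_{i}w_{i}\chi_{j,i}\big(X_{j,i}-\bar{X}_{j}(x)\big).
\]
By the Cauchy-Schwarz inequality, $|c_{j}|\leq\sqrt{m}$. Block $j$ of the
denoiser of $\mu_{s}$ is
\begin{equation}
\bar{X}_{j}+h_{j,s_{j}},\qquad
h_{j,\pm}=\frac{\pm a\,c_{j}}{1\pm a\sum_{i}w_{i}\chi_{j,i}},\qquad
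|h_{j,\pm}|\leq2a|c_{j}|.\label{eq:denoiser}
\end{equation}

\textbf{Few signs matter at a time:} Fix $t$ and let
$Z_{j}=(|c_{j}(x_{t,j})|/\sqrt{m})^{q}\in[0,1]$. We claim that, averaging over
words and labels as well,
\begin{equation}
\sum_{j}\E\,\E_{0}Z_{j}\leq C_{q}:=\frac{40}{1-2^{1-q}}.\label{eq:sparse}
\end{equation}
With uniform indices, $x_{t,j}$ is independent of the labels. Moreover
$|X_{j,i}-\bar{X}_{j}|\leq2\sqrt{m}(1-w_{i})$. By Jensen's inequality and
$q\leq2$, the average of $Z_{j}$ over the labels is at most
\[
\Big(4\sum_{i}w_{i}^{2}(1-w_{i})^{2}\Big)^{q/2}
\leq4\sum_{i}w_{i}^{q}(1-w_{i})^{q}.
\]
Let $I$ be the index that generated $x_{t,j}$. Since $w_{i}$ is the conditional
probability that $I=i$, the last sum has the same expectation as
$w_{I}^{q-1}(1-w_{I})^{q}$. By symmetry of the words we may take $I=0$. Then
\[
w_{0}=\frac{A}{A+S},\qquad A=e^{x_{t,j}\cdot X_{j,0}},\qquad
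S=\sum_{i=1}^{2^{j+5}}e^{x_{t,j}\cdot X_{j,i}},
\]
and $w_{0}^{q-1}(1-w_{0})^{q}\leq\min\{A/S,S/A\}^{q-1}$. The law of the pair
$(X_{j,0},x_{t,j})$ does not depend on $j$. Given this pair, the terms of $S$
are i.i.d.\ and positive, with a law that also does not depend on $j$. Lemma
\ref{lem:walk} with $\kappa=q-1$, applied for each value of the pair, proves
(\ref{eq:sparse}).

The blocks are independent under $\mu_{s}$, and $e^{z}\leq1+2z$ on $[0,1]$.
Hence for every $s$,
\[
\E_{s}\exp\Big(\sum_{j}Z_{j}\Big)\leq\prod_{j}(1+2\E_{s}Z_{j})
\leq\prod_{j}(1+6\E_{0}Z_{j})=:\Phi_{t}.
\]
The codebooks of different blocks are independent, so (\ref{eq:sparse}) gives
$\E\Phi_{t}\leq e^{6C_{q}}$. With probability at least $\frac{1}{2}$ we
therefore have $\int_{0}^{1}\Phi_{t}dt\leq2e^{6C_{q}}$. In that case, the
function $Q(x)=\big(\sum_{j}|c_{j}(x_{j})|^{q}\big)^{1/q}$ satisfies
\begin{equation}
\Big(\int_{0}^{1}\E_{s}Q(x_{t})^{p}dt\Big)^{1/p}\leq C_{1}\sqrt{m}
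\qquad\text{for all }s,\label{eq:moment}
\end{equation}
where $C_{1}$ depends only on $p$ and $\gamma$.

\textbf{Every sign affects the sample:} At time $1$, block $j$ is
$y=X_{j,I}+\N(0,I_{m})$. Let $\mathrm{err}_{j}$ be the probability, for uniform
$I$, that $y\cdot(X_{j,I}-X_{j,i})<2\sqrt{m}$ for some $i\neq I$. For one
competitor $i$, averaging over the words, Markov's inequality bounds this
probability by
\[
e^{\sqrt{m}}\,\E e^{-y\cdot(X_{j,I}-X_{j,i})/2}
=e^{\sqrt{m}}\Big(\frac{1+e^{-1/2}}{2}\Big)^{m}
\leq e^{(0.1-0.219)m}\leq2^{-16n}.
\]
So $\E\sum_{j}\mathrm{err}_{j}\leq2^{n+6-16n}\leq2^{-9}$, and with probability
at least $\frac{7}{8}$ all $\mathrm{err}_{j}\leq2^{-6}$. By Chebyshev's
inequality, all $|\bar{\chi}_{j}|\leq\frac{1}{2}$ with probability at least
$1-\sum_{j}4/N_{j}\geq\frac{7}{8}$. We now fix words and labels for which these
two properties and (\ref{eq:moment}) all hold.

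Let $\psi_{j}(y)$ be the projection onto $[-1,1]$ of
\[
\frac{1}{2\sqrt{m}}\Big(\max_{i:\chi_{j,i}=1}y\cdot X_{j,i}
-\max_{i:\chi_{j,i}=-1}y\cdot X_{j,i}\Big).
\]
This function is $1$-Lipschitz, and it equals $\chi_{j,I}$ outside the event
defining $\mathrm{err}_{j}$. The probabilities of index $i$ under $\mu_{j,+}$
and $\mu_{j,-}$ differ by
$2a(\chi_{j,i}-\bar{\chi}_{j})/(N_{j}(1-a^{2}\bar{\chi}_{j}^{2}))$. With
$\nu_{j,\pm}=\mu_{j,\pm}*\N(0,I_{m})$, we obtain
\[
\frac{1}{2}\int\psi_{j}\,d(\nu_{j,+}-\nu_{j,-})
=\frac{a\,\E_{0}\big[(\chi_{j,I}-\bar{\chi}_{j})\psi_{j}(y)\big]}
{1-a^{2}\bar{\chi}_{j}^{2}}
\geq a\big(1-\bar{\chi}_{j}^{2}-4\,\mathrm{err}_{j}\big)\geq\frac{a}{2}.
\]
This is condition (\ref{eq:gap}).

\textbf{The estimators:} Let $\delta=2aC_{1}\sqrt{m}=480C_{1}\epsilon$ and
$J_{k}=\lfloor(\delta2^{k})^{\gamma}\rfloor$. At a point $x$, let
$\vartheta_{k}(x)$ be the $(J_{k}+1)$-th largest of the numbers
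$|c_{j}(x_{j})|$, with $\vartheta_{k}=0$ if $J_{k}\geq n$. Define block $j$ of
$f^{k}$ by soft thresholding, as
\[
\bar{X}_{j}+\big(1-\vartheta_{k}/|c_{j}|\big)_{+}\,h_{j,s_{j}},
\]
where the second term is zero if $c_{j}=0$. We bound the error by Stechkin's
classical argument. Using (\ref{eq:denoiser}) and
$\vartheta_{k}\leq(J_{k}+1)^{-1/q}Q$,
\[
|f^{k}-f|^{2}\leq4a^{2}\sum_{j}\min\{|c_{j}|,\vartheta_{k}\}^{2}
\leq4a^{2}\vartheta_{k}^{2-q}Q^{q}\leq4a^{2}(J_{k}+1)^{-2/\gamma}Q^{2}.
\]
By (\ref{eq:moment}), $\|f^{k}-f\|_{p}\leq\delta(J_{k}+1)^{-1/\gamma}\leq2^{-k}$
for every $s$ and $k$. So Assumption \ref{assu:scaling} holds.

\textbf{Counting:} The value $f^{k}(x)$ depends on $s$ only through the signs
$s_{j}$ with $|c_{j}(x_{j})|>\vartheta_{k}(x)$. There are at most
$J_{k}\leq\delta^{\gamma}2^{\gamma k}$ such indices, and they can be found
without knowing $s$. Any sampler can therefore be simulated by reading at most
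$\delta^{\gamma}$ signs per unit of compute. Since the $\psi_{j}$ are
$1$-Lipschitz and act on disjoint blocks, a weakly $\epsilon$-accurate sampler
satisfies the hypothesis of Lemma \ref{lem:signs}. Its expected compute,
averaged over $s$, is thus at least
\[
\delta^{-\gamma}\epsilon\sqrt{n}\geq c_{p,\gamma}\,d^{1/4}\epsilon^{1-\gamma}.
\qedhere
\]
\end{proof}

\subsection{Lower Bound for Lipschitz Drifts}

\begin{proof}[Proof of Theorem \ref{thm:lipschitz}]
Let $n=\lfloor L\rfloor$, $c_{0}=\frac{1}{4}\cosh^{-2}(7)$ and
$\epsilon_{0}=c_{0}/12$. Put $\delta=12\epsilon/c_{0}\leq1$ and
$a=\delta/\sqrt{n}$. For $s\in\{\pm1\}^{n}$, let coordinate $j$ of the drift be
\[
f_{t,j}(x)=\begin{cases}
-\sqrt{n}\tanh(\sqrt{n}x_{j}) & nt<j-1\\
-\sqrt{n}\tanh(\sqrt{n}x_{j})+\delta s_{j} & j-1\leq nt<j\\
\sqrt{n}\tanh(\sqrt{n}x_{j}) & nt\geq j.
\end{cases}
\]
Each coordinate is held near zero, receives a small push, and is then driven
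away from zero. The drift is $n$-Lipschitz and bounded by $n+1\leq2L$, and at
most one sign appears in it at any time.

If $2^{-k}\geq\delta$, let $f^{k}$ be the same drift without the terms
$\delta s_{j}$. Otherwise let $f^{k}=f$. These estimators are $L$-Lipschitz and
satisfy $\|f^{k}-f\|_{\infty}\leq2^{-k}$. An evaluation reveals at most one
sign, and it does so only if it costs more than $\delta^{-\gamma}$. By Lemma
\ref{lem:signs}, the expected compute averaged over $s$ is at least
$\delta^{-\gamma}\epsilon\sqrt{n}\geq c_{\gamma}\sqrt{L}\,\epsilon^{1-\gamma}$,
provided that (\ref{eq:gap}) holds. We check it for
$\psi_{j}(y)=\tanh(\sqrt{n}y)$.

Let $\xi_{u}^{\pm}=\sqrt{n}\,x_{u/n,j}$ for $s_{j}=\pm1$ and $u\in[0,n]$, and
drive both processes by the same standard Brownian motion. Their drift is
$-\tanh\xi$ before time $j-1$, then $-\tanh\xi\pm a$ until time $j$, and
$\tanh\xi$ afterwards.

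Up to time $j-1$ the two processes coincide. It\^o's formula gives
$\frac{d}{du}\E\cosh\xi_{u}\leq1-\frac{1}{2}\E\cosh\xi_{u}$, so
$\E\cosh\xi_{j-1}\leq2$ and $\Prob(|\xi_{j-1}|>3)\leq\frac{1}{5}$. On
$[j-1,j]$ the drift is at most $2$ in absolute value, and the Brownian
increment exceeds $2$ in absolute value with probability at most
$\frac{1}{4}$. Hence both $|\xi_{j}^{\pm}|\leq7$ with probability at least
$\frac{1}{2}$.

On the same interval the gap $D=\xi^{+}-\xi^{-}$ solves $D'=2a-\kappa_{u}D$
with $\kappa_{u}\in[0,1]$, so $D_{j}\geq2a(1-e^{-1})\geq a$ on every path.
After time $j$, It\^o's formula shows that $\tanh\xi_{u}^{\pm}$ is a
martingale. Therefore
\[
\frac{1}{2}\E\big[\tanh\xi_{n}^{+}-\tanh\xi_{n}^{-}\big]
=\frac{1}{2}\E\big[\tanh\xi_{j}^{+}-\tanh\xi_{j}^{-}\big]
\geq\frac{a}{4\cosh^{2}(7)}=\frac{12\epsilon}{\sqrt{n}},
\]
which is (\ref{eq:gap}).
\end{proof}

\end{document}
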